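# Only one temperature is sample optimal for Gibbs estimators in spiked tensor models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the inverse temperatures at which a Gibbs estimator attains the information-theoretic sample size for weak recovery in spiked tensor models. For every tensor order k ≥ 3 and every bounded, centered distribution of the signal's coordinates, only the Bayes temperature does so. Changing that temperature by a fixed factor, in either direction, costs a constant factor in the number of samples. In particular, maximum likelihood is strictly suboptimal for all such signals, although it is optimal for the spherical prior. For each fixed target correlation, the same holds in spiked matrix models whose threshold lies below the spectral one, such as sparse PCA. At low temperature the result follows from a general statement about penalized empirical risk minimization under the signal's sup-norm bound. Near the threshold, a minimizer that overfits is nearly orthogonal to the signal, whatever the penalty. The proof is a change of measure and does not use the Parisi formula.

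## 1 Introduction

A Gibbs estimator is a single draw from a prior that has been exponentially tilted by the empirical risk. Its inverse temperature, β, interpolates between the prior and empirical risk minimization. Ramsay et al. (2025) asked how large β and the sample size n must be for the draw to land near the population minimizer. Their answer is a pair of lower bounds, one on n and one on β, which they apply to spiked matrix and tensor models, among others.

A guarantee of this shape suggests that the value of β is immaterial once it is large enough. In spiked models this can be tested, because the sample size at which estimation first becomes possible is known exactly (Lesieur et al., 2017; Lelarge & Miolane, 2019; Chen, 2019). We therefore ask:

> At which inverse temperatures does a Gibbs estimator correlate with the signal using as few samples as the best possible estimator?

The known answers differ between models. For the spherical prior, Jagannath et al. (2020) proved that maximum likelihood, which is the case β = ∞, attains the optimal threshold. They remarked, following Gillin et al. (2001), that this is not expected for every prior. For matrices there are variational formulas for mismatched Gibbs measures and likelihood maximizers (Camilli et al., 2022; Grant et al., 2025), but extracting a threshold from them requires comparing Parisi-type problems.

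For the Rademacher prior, the question is whether the ferromagnetic boundary of a spin glass is vertical, as proposed by Nishimori (1986), or reentrant. Cavity and replica computations predict reentrance for tensors (Zdeborová & Krzakala, 2010; Nishimori, 2026). The closest rigorous work is that of Pei (2026). It proves verticality for Rademacher matrices. For Rademacher tensors it gives a computer-assisted proof that, at each signal strength slightly above the threshold, recovery fails at one particular temperature slightly below the Bayes temperature. It also certifies one colder point for each of k = 3 and k = 4. We know of no earlier proof that maximum likelihood misses the threshold in any of the models considered here.

We answer the question for all bounded, centered coordinate distributions and all k ≥ 3. The optimal threshold is attained only at the temperature for which the Gibbs measure is the posterior (Theorem 2.1). Thus the set of successful pairs (n, β), which contains a quadrant, narrows to a single point at the optimal sample size. Cold Gibbs estimators fail because they overfit, and the same obstruction applies under an arbitrary penalty (Theorem 2.2).

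The proof never computes the free energy of the estimator. Supposing that an overfitting minimizer succeeds, we deform the noise so that it still succeeds while the posterior mass near the signal becomes exponentially small. The deformed noise turns out to be too likely for this to be possible. The strategy is in the spirit of change-of-measure converses in information theory (Dueck & Körner, 1979). The main new ingredient is the deformation.

We apply the result to Rademacher tensors, sparse matrices and a model with two unequal communities.

## 2 A converse for Gibbs estimators

Fix k ≥ 2. We observe the tensors

$$A^{(i)}=\lambda\theta_0^{\otimes k}+W^{(i)},\qquad i=1,\dots,n,$$

where the $W^{(i)}\in(\mathbb R^d)^{\otimes k}$ have independent standard normal entries. The signal $\theta_0\in\mathbb S^{d-1}$ is drawn independently from a prior π. The empirical risk is $\widehat R_n(\theta)=-n^{-1}\sum_i\langle A^{(i)},\theta^{\otimes k}\rangle$, and the population risk has minimum value −λ. The Gibbs estimator $\tilde\theta_n$ is a draw from

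$$\nu_\beta(d\theta)\propto \exp(-\beta\widehat R_n(\theta))\,\pi(d\theta).$$

The choice β = nλ gives the posterior. For β = ∞, we let $\tilde\theta_n$ be a uniformly chosen minimizer of $\widehat R_n$ on the support of π. We let d → ∞, and n, λ, β may depend on d. We impose three conditions.

**Condition 1.** The prior π is uniform on a set $E\subset\mathbb S^{d-1}$. This set is either the orbit of a vector under signed permutations, or the orbit under permutations of a vector whose coordinates sum to zero.

**Condition 2.** For θ ∼ π, the empirical distribution of the coordinates of $\sqrt d\,\theta$ converges in probability to a compactly supported law P. Moreover, $B_d:=\sqrt d\|\theta\|_\infty$ converges to $B:=\max\{|x|:x\in\operatorname{supp}P\}$.

Then P has mean zero and variance one, and every compactly supported law with these moments can occur. For X ∼ P and an independent standard normal ξ, let

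$$\psi(\gamma)=\mathbb E\log\int e^{(\gamma X+\sqrt\gamma\,\xi)x-\gamma x^2/2}P(dx),\qquad \varphi_a(r)=\psi(ka^2r^{k-1})-\tfrac{k-1}{2}a^2r^k .$$

The *critical signal strength* and *critical sample size* are

$$a_c=\sup\{a>0:\varphi_a\le0\text{ on }[0,1]\},\qquad n_c=a_c^2d/\lambda^2 .$$

**Condition 3.** Either k ≥ 3, or k = 2 and $a_c^2<1/2$.

Condition 1 makes $\tilde\theta_n$ equivariant, so statements about it also hold for each fixed $\theta_0\in E$. For matrices, 1/2 is the spectral threshold in this normalization. Our main result is the following.

**Theorem 2.1.** *Suppose that Conditions 1–3 hold.*

*(i) For every ε > 0 there is δ > 0 such that, for all large d, all $n\le(1+\delta)n_c$ and all $\beta\in(0,\infty]$ with $|\beta/(n\lambda)-1|\ge\varepsilon$,*

$$\Pr\big(|\langle\tilde\theta_n,\theta_0\rangle|\ge\varepsilon\big)\le e^{-\delta d}.$$

*(ii) If k ≥ 3, then δ can be chosen so that $\langle\tilde\theta_n,\theta_0\rangle\to0$ in probability, uniformly over these n and β.*

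*(iii) There is $r_1>0$ such that, for every sufficiently small δ > 0, if $n/n_c\to1+\delta$ and β = nλ, then $\Pr(|\langle\tilde\theta_n,\theta_0\rangle|\ge r_1)\to1$.*

Part (iii) is a consequence of the known replica formula and is included for comparison. The low temperature half of part (i) comes from a more general theorem. Let $\Theta=\{\theta\in\mathbb S^{d-1}:\sqrt d\|\theta\|_\infty\le B_d\}$.

**Theorem 2.2.** *Suppose that Conditions 1–3 hold. For every ε > 0 there is δ > 0 such that the following holds for all large d and all $n\le(1+\delta)n_c$. Let $J:\Theta\to(-\infty,\infty]$ be lower semicontinuous and not identically infinite, and let $\hat\theta$ minimize $\widehat R_n+J$. Then*

$$\Pr\Big(|\langle\hat\theta,\theta_0\rangle|\ge\varepsilon\ \text{ and }\ \widehat R_n(\hat\theta)\le-(1+\varepsilon)\lambda\Big)\le e^{-\delta d}.$$

The penalty need not be convex, separable or symmetric, and it may depend on n, λ and π. Since the bound is uniform in J, the penalty may also be random, provided it is independent of the signal and the noise.

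*Remark* 2.3. Boundedness cannot be dropped, since maximum likelihood is optimal for the spherical prior, for which P is Gaussian (Jagannath et al., 2020). Nor can Condition 3, since for Rademacher matrices every positive temperature below the critical one attains the threshold (Pei, 2026).

*Remark* 2.4. The constant δ comes from a compactness argument and is not explicit.

## 3 Rademacher, sparse and two-community models

Take first $E=\{\pm d^{-1/2}\}^d$ and $\theta_0=d^{-1/2}(1,\dots,1)$. Put

$$a=\lambda\sqrt{n/d},\qquad b=\beta/\sqrt{nd}.\tag{3.1}$$

Then $\nu_\beta$ is the Ising k-spin glass, with couplings indexed by ordered k-tuples, at ferromagnetic bias a and inverse temperature b. Its magnetization is $\langle\tilde\theta_n,\theta_0\rangle$, and the Nishimori line is b = a. Theorem 2.1 immediately gives reentrance at every temperature below the Nishimori point, including zero.

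**Corollary 3.1.** *Let k ≥ 3 and $b_0>a_c$. There is δ > 0 such that, for each $a\in(a_c,a_c+\delta]$, the magnetization is bounded away from zero with probability tending to one at b = a, and tends to zero in probability at every $b\in[b_0,\infty]$.*

For tensors, Theorem 2.1 applies equally to sparse or asymmetric signals. For matrices we must check Condition 3.

If P is discrete with Shannon entropy Ent(P), then $\gamma/2-\psi(\gamma)\le\mathrm{Ent}(P)$, because the left side is the mutual information between X and $\sqrt\gamma X+\xi$. Evaluating $\varphi_a(1)$ gives $a_c^2\le2\,\mathrm{Ent}(P)$. Hence Condition 3 holds whenever Ent(P) < 1/4. This covers sparse PCA with a fraction ρ ≤ 1/20 of nonzero coordinates, of equal magnitude and arbitrary sign.

Condition 3 also holds when $(\mathbb EX^3)^2>2$, by the expansion

$$2\psi'(\gamma)=\gamma+\big((\mathbb EX^3)^2/2-1\big)\gamma^2+O(\gamma^3)$$

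(Guo et al., 2011). This covers two communities of relative sizes ρ and 1 − ρ, with centered labels, whenever $\rho<1/2-1/\sqrt{12}$.

## 4 Technical details

We use the parameters in equation 3.1 throughout. Set $W=n^{-1/2}\sum_iW^{(i)}$ and

$$m(\theta)=\langle\theta,\theta_0\rangle,\qquad H_0(\theta)=d^{-1/2}\langle W,\theta^{\otimes k}\rangle,\qquad H(\theta)=a\,m(\theta)^k+H_0(\theta).$$

Thus $H=-\sqrt{n/d}\,\widehat R_n$ and $\nu_\beta\propto e^{dbH}\pi$. We rescale penalties accordingly, so that $\hat\theta$ maximizes H − J. Let $\Lambda=e^{daH-da^2/2}\pi$. The posterior is $G=\Lambda/\Lambda(E)$. By the Gumbel-max identity, for b < ∞ we may take

$$\tilde\theta_n=\arg\max_{\theta\in E}\{H(\theta)+\zeta_\theta/(db)\},\tag{4.1}$$

where the $\zeta_\theta$ are independent with density $\exp(-y-e^{-y})$.

Call a sequence of events *rare* if its probability is at most $e^{-cd}$ for some c > 0 and all large d, and *typical* if its complement is rare. A random subset of E is *G-rare* if, for some c > 0, its G-measure is typically at most $e^{-cd}$. An event that is not rare has probability $e^{-o(d)}$ along a subsequence. This remains true after intersecting it with finitely many typical events.

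We use three standard facts.

* **(F1)** The injective norm of W is at most $C\sqrt d$, typically and in expectation.
* **(F2)** For fixed v, the variable $\langle v,\theta_0\rangle$ is centered and sub-Gaussian with variance proxy $C\|v\|^2/d$. For signed permutations this is Hoeffding's lemma. For permutations, apply that lemma and negative association (Joag-Dev & Proschan, 1983) to the positive and negative parts of v.
* **(F3)** Replacing $\theta_0$ by a draw from G preserves its joint law with the data and any independent randomness. This is the Nishimori identity. By Markov's inequality, a typical property of $\theta_0$ and the data therefore holds with θ in place of $\theta_0$, outside a G-rare set.

Let $z=W(\theta_0,\dots,\theta_0,\cdot)\in\mathbb R^d$ and $\widetilde W=W-\theta_0^{\otimes(k-1)}\otimes z$. The vector z is standard normal and independent of $(\theta_0,\widetilde W)$. For a Lipschitz function f, applied coordinatewise, write

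$$f[\theta]=d^{-1/2}\langle f(z),\theta\rangle .$$

The function $2\psi'(\gamma)$ is the second moment of $\mathbb E[X\mid\sqrt\gamma X+\xi]$. It increases strictly from 0 toward 1 and equals γ + o(γ) near zero (Guo et al., 2011). Hence $0<a_c<\infty$, and $\varphi_a(r)/a^2$ increases strictly in a for r > 0. By Condition 3, there is $r_1>0$ such that $\varphi_a<0$ on $(0,2r_1]$ for all a near $a_c$. It follows that

$$\mathcal R=\{r\in(0,1]:\varphi_{a_c}(r)=0\}$$

is a nonempty compact subset of $(2r_1,1)$. The point 1 is excluded because $\varphi'_{a_c}(1)<0$.

Let $\gamma_r=ka^2r^{k-1}$, let ξ′ be another independent standard normal, and put

$$y_r=\gamma_rX+ar^{k-1}\xi+a(kr^{k-1}-r^{2k-2})^{1/2}\xi' .$$

Let $\eta_r$ be the mean of the probability measure proportional to $e^{y_rx-\gamma_rx^2/2}P(dx)$. At $a=a_c$, define $\mu_r(f)=\mathbb Ef(\xi)\eta_r$, which is continuous in r. For $r\in\mathcal R$, the equation $\varphi_{a_c}'(r)=0$ says that $\mathbb E\eta_r^2=r$. Gaussian integration by parts then gives

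$$\mu_r(\mathrm{id})=a_cr^{k-1}(1-r).\tag{4.2}$$

The next lemma says that an estimator seldom succeeds when the posterior puts little mass near the signal.

**Lemma 4.1.** *For $w\in(0,1)$, let $M_w=G(|m(\theta)|\ge w^2/2)$. Every estimator $\hat\theta\in\mathbb S^{d-1}$, possibly randomized, satisfies*

$$\mathbb E\big[\mathbf 1\{|m(\hat\theta)|\ge w\}/M_w\big]\le2/w^2 .$$

*Proof.* We use the Caro–Wei argument for independent sets (see Alon & Spencer, 2016). Condition on the data and $\hat\theta$. Let $N(\theta)=\{\theta'\in E:|\langle\theta,\theta'\rangle|\ge w^2/2\}$. The conditional expectation is $\sum G(\theta)/G(N(\theta))$, summed over θ with $|\langle\theta,\hat\theta\rangle|\ge w$.

Give each θ ∈ E an independent exponential clock of rate G(θ). The sum is the expected number of such θ that ring first in N(θ). If there are ℓ of them, their pairwise inner products are below $w^2/2$ in absolute value. Add them with signs aligned with $\hat\theta$. The Cauchy–Schwarz inequality gives $\ell^2w^2\le\ell+\ell^2w^2/2$, so $\ell\le2/w^2$. □

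The main step is the following proposition. The auxiliary lemmas it uses are proved in Appendix A.

**Proposition 4.2.** *Let $a\to a_c$ and $\varepsilon_0>0$. The event $\mathcal E\cap\{|m(\hat\theta)|\ge\varepsilon_0\}$ is rare in both of the following cases.*

* *Cold case: $\hat\theta$ maximizes H − J over a finite set $S\subset\Theta$, with S and J deterministic, and $\mathcal E=\{H(\hat\theta)\ge a_c+\varepsilon_0\}$.*
* *Hot case: $\hat\theta$ is given by equation 4.1 with $b\to b_*<a_c$, and $\mathcal E$ is the whole space.*

*Proof.* In the cold case with k even, keep only one point of each antipodal pair in S, one with the smaller penalty. The maximizer is then almost surely unique in both cases. When k is even, θ and −θ give the same tensor, and in all formulas we use the representative with m(θ) ≥ 0. Suppose that the event is not rare.

**Step 1: the limiting profile.** Fix a small α > 0, depending only on $k,a_c,\varepsilon_0$ and, in the hot case, $b_*$. Let $f_1(y)=y$. Choose a smooth, compactly supported $f_2$ such that

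$$\mu_r(f_2)\ge(1-\alpha)B\,\mathbb E|f_2(\xi)|>0\qquad\text{for all }r\in\mathcal R.\tag{4.3}$$

If $B\in\operatorname{supp}P$, a nonnegative bump far to the right will do. Indeed, $\mathbb E[\eta_r\mid\xi]\to B$ as ξ → ∞, uniformly on $\mathcal R$. Otherwise $-B\in\operatorname{supp}P$, and we take a nonpositive bump far to the left.

Let $m_*\ge\varepsilon_0$ be the supremum of those u for which $\mathcal E\cap\{|m(\hat\theta)|\ge u\}$ is not rare. By (F3), for every ε > 0,

$$\{\theta:|\langle\theta,\hat\theta\rangle|\ge m_*+\varepsilon\}\ \text{ is }G\text{-rare on }\mathcal E.\tag{4.4}$$

The quantities $H(\hat\theta)$ and $f_j[\hat\theta]$ are typically bounded. For odd k, Lemma A.4(a) excludes negative limiting overlaps. By pigeonholing and a diagonal argument, we may pass to a subsequence with events $F\subset\mathcal E$ of probability $e^{-o(d)}$ on which $\|z\|\le2\sqrt d$ and, uniformly,

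$$m(\hat\theta)\to m_*,\qquad H(\hat\theta)\to h_*,\qquad f_j[\hat\theta]\to c_jm_*\quad(j=1,2).$$

Since $\hat\theta\in\Theta$, we have $f_2[\hat\theta]\le B_d\,d^{-1}\sum_i|f_2(z_i)|$. Hence

$$c_2m_*\le B\,\mathbb E|f_2(\xi)|.\tag{4.5}$$

**Step 2: a deterministic inequality.** Define a gain g, a cost χ and a function U as follows.

| | g | χ | U(r, q) |
|---|---|---|---|
| Cold | k − 1 | $kc_1m_*^{2-k}-h_*+a_cm_*^k$ | $k(r/m_*)^{k-1}q-q^k$ |
| Hot | 1 | $b_*$ | 0 |

For $r\in\mathcal R$ and $|q|\le m_*$, write $x=r/m_*$ and

$$\Gamma(r,q)=\chi+a_c\big(U(r,q)-gx^k\big),\qquad Q(r)=r^{k-2}\sum_{j=1}^2\big(\mu_r(f_j)-c_jr\big)^2 .$$

We claim that Γ(r, q) < 0 whenever Q(r) = 0. In that case equations 4.3 and 4.5 give x ≥ 1 − α. In the hot case, $\Gamma\le b_*-a_c(1-\alpha)^k<0$.

In the cold case, equation 4.2 gives $c_1=a_cr^{k-2}(1-r)$. Substituting,

$$\Gamma(r,m_*)=a_c\big(kx^{k-2}-(k-1)x^k\big)-h_* .\tag{4.6}$$

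The polynomial in parentheses equals 1 at x = 1 and decreases on [1, ∞). Also $\partial_qU=k(x^{k-1}-q^{k-1})\ge-C\alpha$, with C depending only on k. Therefore $\Gamma(r,q)\le a_c(1+C'\alpha)-h_*$. This is negative for small α, since $h_*\ge a_c+\varepsilon_0$.

By the claim and compactness, there are K, κ > 0 such that

$$\Gamma(r,q)-a_cKQ(r)\le-\kappa\qquad\text{on }\mathcal R\times[-m_*,m_*].\tag{4.7}$$

**Step 3: deforming the noise.** Choose ε > 0, then $w\le\varepsilon^2$, then $s\le\varepsilon^2$, each sufficiently small in terms of what precedes it, and let d be large. Constants in O(·) do not depend on ε, w, s or d. We intersect F with typical events as needed. We define two maps, both of which leave $\theta_0$ fixed.

*The first map, hot case.* Let $T_1$ add $dbs$ to the Gumbel variable of the maximizer. The maximizer is unchanged, so $T_1$ is injective. It multiplies the density by at least $e^{-dbs}$ and raises the objective at $\hat\theta$ by s.

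*The first map, cold case.* Let $m_d=\inf_Fm(\hat\theta)\to m_*$. Let Π be the orthogonal projection onto $\theta_0^{\otimes(k-1)}\otimes\mathbb R^d$, and set

$$L=km_d^{2-2k}\Pi-I,\qquad T_1W=W+s\sqrt d\,L\hat\theta^{\otimes k}.$$

This map is injective on F. To see this, suppose that $T_1W=T_1W'$, with maximizers $\hat\theta,\hat\theta'$. Put $\Delta=\hat\theta^{\otimes k}-\hat\theta'^{\otimes k}$ and $q=\langle\hat\theta,\hat\theta'\rangle$. If Δ = 0, then W = W′. Otherwise, adding the two strict optimality inequalities gives $\langle W-W',\Delta\rangle>0$. But $W-W'=-s\sqrt d\,L\Delta$, and

$$\|\Pi\Delta\|^2=\big\|m(\hat\theta)^{k-1}\hat\theta-m(\hat\theta')^{k-1}\hat\theta'\big\|^2\ge2m_d^{2k-2}(1-q).$$

Thus $\langle L\Delta,\Delta\rangle\ge2k(1-q)-2(1-q^k)\ge0$, a contradiction.

Being an injective piecewise translation, $T_1$ preserves volume. On F we have $d^{-1/2}\langle W,L\hat\theta^{\otimes k}\rangle\to\chi$, which determines the change in the Gaussian density. The map adds $s\,U(m(\theta),\langle\theta,\hat\theta\rangle)+o(1)$ to H(θ), uniformly in θ.

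In both cases, then, $T_1$ raises the objective at $\hat\theta$ by sg + o(1), and

$$\Pr(T_1F)\ge\exp\{-sd(\chi+O(\varepsilon))\}.\tag{4.8}$$

*The second map.* Let $\tau=(g-\varepsilon)/m_*^k$. With z computed from the argument W, set

$$u_j=d^{-1/2}f_j(z)-c_j\theta_0,\qquad u_j'=u_j-f_j[\theta_0]\theta_0,$$

$$T_2W=W-s\sqrt d\Big(\tau\theta_0^{\otimes k}+K\sum_{j}\theta_0^{\otimes(k-2)}\otimes u_j'\otimes u_j\Big).$$

Since $\langle u_j',\theta_0\rangle=-c_j$, this map sends z to $z+sK\sum_jc_jf_j(z)$ plus a fixed multiple of $\theta_0$. It translates $\widetilde W$ by a function of z. For small s it is therefore a bijection, with Jacobian $\prod_i(1+sK\sum_jc_jf_j'(z_i))$.

When $\|z\|\le2\sqrt d$, the logarithm of the product of the Jacobian and the ratio of Gaussian densities is $sV+O(s^2d)$, where

$$\begin{aligned}V={}&K\sum_jc_j\sum_i\big(f_j'(z_i)-z_if_j(z_i)\big)+\sqrt d\Big(\tau+K\sum_jc_j^2\Big)\langle z,\theta_0\rangle\\&+K\sqrt d\sum_j\langle\widetilde W,\theta_0^{\otimes(k-2)}\otimes u_j'\otimes u_j\rangle .\end{aligned}$$

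The terms of the first sum are independent over i and subexponential, and they are centered by Gaussian integration by parts. The two kinds of inner product are centered Gaussians of bounded variance, the last conditionally on $(\theta_0,z)$. Using also (F2), the event

$$\Omega=\big\{\|z\|\le2\sqrt d,\ \ |V|\le\varepsilon d,\ \ \max_j|f_j[\theta_0]|\le\varepsilon^2\big\}$$

is typical. It does not depend on s. So for small s, the probability of its complement is negligible compared with the bound in equation 4.8. With $F'=T_2(T_1F\cap\Omega)$, we obtain

$$\Pr(F')\ge\exp\{-sd(\chi+O(\varepsilon))\}.\tag{4.9}$$

Fix a point of F′. Write H′ for its energy function, and let $H,z,\hat\theta,G$ refer to its preimage in F. Since $T_1$ moves z by $O(s\sqrt d)$, we have, uniformly over unit vectors θ,

$$\begin{aligned}\frac{H'(\theta)-H(\theta)}s={}&U(m(\theta),\langle\theta,\hat\theta\rangle)-\tau m(\theta)^k\\&-Km(\theta)^{k-2}\sum_j\big(f_j[\theta]-c_jm(\theta)\big)^2+O(\varepsilon^2).\end{aligned}\tag{4.10}$$

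**Step 4: the estimator succeeds on F′.** The squares in equation 4.10 are o(1) at $\hat\theta$. Thus the two maps raise the objective at $\hat\theta$ by $s(\varepsilon+O(\varepsilon^2))\ge s\varepsilon/2$.

Consider a competitor θ with |m(θ)| < w. Its objective rises by at most $O(\varepsilon^2)s$, apart from the term $-s\langle\theta,\hat\theta\rangle^k$ in the cold case. That term is nonpositive for even k.

For odd k, apply Lemma A.4(b) with $\varepsilon^2$ in place of ε, and take w below the resulting δ. Either $\langle\theta,\hat\theta\rangle\ge-\varepsilon^2$, or the objective at θ was more than δ below the maximum. A change of size O(s) cannot close the latter gap. Hence no such competitor overtakes $\hat\theta$, and on F′ the estimator has overlap at least w in absolute value.

**Step 5: the posterior misses the signal on F′.** The new posterior is proportional to $e^{da(H'-H)}G$. Apply Lemma A.1(c) and equation 4.4 with tolerance $w^2/4$, and then equations 4.7 and 4.10. Outside a set of G-measure $e^{-cd}$, every θ with $|m(\theta)|\ge w^2/2$ satisfies

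$$a(H'-H)(\theta)\le-s(\chi+\kappa-O(\varepsilon)).$$

Here c does not depend on s. The exceptional set contributes at most $e^{-cd+O(s)d}$ to the tilted measure, which is negligible for small s.

For the normalizing constant, apply Lemma A.2 with tolerance εs to the directions of $\theta_0,\hat\theta,f_1(z),f_2(z)$. This gives a set of G-measure at least $e^{-\varepsilon sd}$ on which $H'-H\ge-O(\varepsilon)s$. Therefore, on F′,

$$M_w\le\exp\{-sd(\chi+\kappa-O(\varepsilon))\}.$$

Combining this with Step 4, equation 4.9 and Lemma 4.1 gives $2/w^2\ge\exp\{sd(\kappa-O(\varepsilon))\}$. This is false for small ε and large d. □

*Proof of Theorem 2.2.* Suppose first that J is finite only on a finite set. If the assertion fails for such penalties, there is a sequence along which the event has probability $e^{-o(d)}$ and $a\to a_\infty\le a_c$. If $a_\infty<a_c$, Lemmas A.1(b) and 4.1 show that $\{|m(\hat\theta)|\ge\varepsilon\}$ is rare for every estimator. If $a_\infty=a_c$, the cold case of Proposition 4.2 applies with $\varepsilon_0=\varepsilon\min(1,a_c/2)$. Both conclusions are contradictions.

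For general J, restrict it to increasing finite sets whose graphs become dense in the graph of J over {J < ∞}. By lower semicontinuity, cluster points of the resulting maximizers maximize H − J. The maximizing tensor $\hat\theta^{\otimes k}$ is almost surely unique, since $d^{-1/2}\hat\theta^{\otimes k}$ is a subgradient of the convex function $W\mapsto\max(H-J)$. The finite case with ε/2 and Fatou's lemma finish the proof. □

*Proof of Theorem 2.1.* (i) As above, a counterexample yields a sequence with $a\to a_c$. Along a subsequence, either $b\to b_*<a_c$ or $b\ge(1+\varepsilon)a$. The first possibility is excluded by the hot case of Proposition 4.2. In the second, Lemma A.5 shows that typically $H(\tilde\theta_n)\ge a_c+c$ for some c > 0. Conditionally on the Gumbel variables, $\tilde\theta_n$ is a penalized minimizer on $E\subset\Theta$, with zero penalty if b = ∞. Theorem 2.2 gives a contradiction.

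(ii) Condition on the penalty in this representation, and take $a\le2a_c$. Let $\theta_*$ maximize $H_0-J$. It is independent of $\theta_0$, so $m(\theta_*)\to0$ by (F2). Optimality of $\tilde\theta_n$ gives

$$(H_0-J)(\tilde\theta_n)\ge(H_0-J)(\theta_*)+a\,m(\theta_*)^k-a\,m(\tilde\theta_n)^k .$$

Fix t > 0. With probability tending to one, $t/2<|m(\tilde\theta_n)|\le t$ therefore implies that $\tilde\theta_n\in D_{3a_ct^k}$, in the notation of Lemma A.3. That lemma then gives $t/2\le Ct^{k/2}$. As k ≥ 3, this is impossible for $t\le t_0$, where $t_0>0$ is a constant. A union over finitely many dyadic t shows that $\Pr(\varepsilon'<|m(\tilde\theta_n)|\le t_0)\to0$ for each ε′ > 0, uniformly in a and b. Now apply (i) with $\min(\varepsilon,t_0)$.

(iii) Here $a\to a_\infty$, slightly above $a_c$. Suppose for a moment that the signal is $x_0/\sqrt d$ with $x_0\sim P^{\otimes d}$. The replica formula (Lesieur et al., 2017; Lelarge & Miolane, 2019) states that

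$$\frac1d\log\int\exp\Big\{daH(x/\sqrt d)-\tfrac{da^2}2\|x/\sqrt d\|^{2k}\Big\}P^{\otimes d}(dx)\to\max_{[0,1]}\varphi_{a_\infty}>0$$

in probability. Couple $x_0$ with $\theta_0$ as in equation A.2. This changes H by o(1) on bounded sets.

Consider the set of x given which the coupling succeeds with probability at least 1/2. It has prior probability tending to one. By the Nishimori identity, it carries at least half of the integral with probability tending to one. By (F1), its contribution is at most $e^{o(d)}\Lambda(E)$. Hence $\Lambda(E)\ge e^{cd}$ with probability tending to one, for some c > 0.

On the other hand, $\varphi_{a_\infty}\le0$ on $[0,2r_1]$. The band estimates in the proof of Lemma A.1 therefore give $\Lambda(|m|\le r_1)\le e^{cd/2}$ typically. □

## A Auxiliary lemmas

The first lemma describes the posterior. Its proof uses Guerra's interpolation at fixed overlap with the signal, as in El Alaoui & Krzakala (2018), while keeping track of z.

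**Lemma A.1.** *Let $a\to a_\infty\in[0,a_c]$, let ε > 0, and let $f_1,f_2$ be Lipschitz.*

*(a) Typically $e^{-\varepsilon d}\le\Lambda(E)\le e^{\varepsilon d}$.*

*(b) If $a_\infty<a_c$, then $\{|m(\theta)|\ge\varepsilon\}$ is G-rare.*

*(c) If $a_\infty=a_c$, then outside a G-rare set, every θ with $|m(\theta)|\ge\varepsilon$ admits $r\in\mathcal R$ with $|m(\theta)-r|\le\varepsilon$ and $|f_j[\theta]-\mu_r(f_j)|\le\varepsilon$ for j = 1, 2. For even k, θ is replaced here by −θ if m(θ) < 0.*

*Proof.* Since Λ(E) is the likelihood ratio of the data against pure noise, $\mathbb E[1/\Lambda(E)]\le1$. This gives the lower bound in (a). For a Borel set I,

$$\mathbb E\Lambda(m\in I)=\mathbb E\int_{m\in I}e^{da^2m^k}d\pi .$$

With (F2), this proves the lemma when $a_\infty=0$. When $a_\infty>0$, it shows that typically $\Lambda(|m|\le w)\le e^{2da_\infty^2w^k}$ for each fixed w > 0.

We next prove a band estimate, valid for any $a_\infty>0$. Evaluate $\gamma=\gamma_r$ and $y_r$ at $a_\infty$. For $r\in(0,1]$, $|t|\le1$, Lipschitz f and ε′ > 0, if w is small enough, then typically

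$$\begin{aligned}\frac1d\log\int_{|m-r|\le w}e^{dtf[\theta]}d\Lambda\le{}&\mathbb E\log\int e^{(y_r+tf(\xi))x-\gamma x^2/2}P(dx)\\&-\tfrac{k-1}2a_\infty^2r^k+\varepsilon'.\end{aligned}\tag{A.1}$$

By (F1) we may take $a=a_\infty$. Condition on $(\theta_0,z)$ with $\|z\|\le2\sqrt d$, and let $\widetilde H(\theta)=d^{-1/2}\langle\widetilde W,\theta^{\otimes k}\rangle$. On the band, writing $q=\langle\theta,\theta'\rangle$,

$$H(\theta)=ar^k+r^{k-1}d^{-1/2}\langle z,\theta\rangle+\widetilde H(\theta)+O(w),$$

$$d\,\mathbb E\widetilde H(\theta)\widetilde H(\theta')=q^k-r^{2k-2}q+O(w).$$

Interpolate from $(kr^{k-1}-r^{2k-2})^{1/2}d^{-1/2}\langle z',\theta\rangle$, with z′ an independent standard normal vector, to $\widetilde H$. By Gaussian integration by parts, the derivative of the normalized expected logarithm is

$$\frac{a^2}2\Big(1-kr^{k-1}-\mathbb E\big\langle q^k-kr^{k-1}q\big\rangle\Big)+O(w).$$

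Here the brackets average over two draws from the interpolating measure. For q ≥ 0, we have $q^k-kr^{k-1}q\ge-(k-1)r^k$.

Negative q is handled by Talagrand's positivity principle, in the form of Panchenko (2007, Theorem 1). For each w > 0, it provides a random function p on the sphere, a mixture of centered Gaussian processes with variance bounded independently of d, with the following property. For every probability measure ν on the sphere, two draws from the measure proportional to $e^p\nu$ have inner product at most −w with averaged probability at most w.

Adding an independent copy of p to the exponent changes the expected logarithms at both endpoints by a bounded amount. The interpolation therefore costs at most

$$\tfrac{a^2}2\big(1-kr^{k-1}+(k-1)r^k\big)+O(w)+o(1).$$

To evaluate the linear model, we couple θ ∼ π with $x\sim P^{\otimes d}$. Match their order statistics, and then apply a common uniform element of the group in Condition 1. This preserves both marginals, since P is symmetric in the signed case. By Condition 2 and transitivity, there is $\varepsilon_d\to0$ with

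$$\Pr\big(\|\theta-x/\sqrt d\|\le\varepsilon_d\mid\theta\big)\ge1-\varepsilon_d\qquad\text{for every }\theta\in E.\tag{A.2}$$

Consequently, for every $h\in\mathbb R^d$,

$$\int e^{\sqrt d\langle h,\theta\rangle}d\pi\le e^{\varepsilon_d\sqrt d\|h\|+\gamma d/2+o(d)}\prod_{i=1}^d\int e^{h_ix-\gamma x^2/2}P(dx).$$

In the linear model, insert the factor $e^{d\gamma(m(\theta)-r)}$ at normalized cost O(w), remove the restriction to the band, and apply this inequality. After taking the expectation over z′, the normalized logarithm of the product is the average of a Lipschitz function of the pairs $(\sqrt d\,\theta_{0,i},z_i)$. It is typically within w of the expectation in equation A.1. The remaining constants sum to

$$a^2r^k-\tfrac{a^2}2+\tfrac{a^2}2\big(1-kr^{k-1}+(k-1)r^k\big)-\gamma r+\tfrac\gamma2=-\tfrac{k-1}2a^2r^k .$$

Gaussian concentration in $\widetilde W$ completes the proof of equation A.1.

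For the band around −r, substitute −θ for θ. If k is even, the same bound holds with P reflected in the inner integral. If P is symmetric, this changes nothing. Otherwise, at t = 0 it lowers the bound by the strictly positive Kullback–Leibler divergence between the laws of $\sqrt\gamma X+\xi$ and $-\sqrt\gamma X+\xi$. If k is odd, replace W by −W as well. At t = 0 we obtain the reflected bound, further lowered by $2a^2r^k$ because the signal term changes sign.

At t = 0, the right side of equation A.1 is $\varphi_{a_\infty}(r)+\varepsilon'$. Covering by finitely many bands proves (a) and (b). It also shows that, when $a_\infty=a_c$, narrow bands around nonzero overlaps are G-rare, except around $\mathcal R$ and, for even k and symmetric P, around $-\mathcal R$.

For $r\in\mathcal R$, the right side of equation A.1 is $t\mu_r(f)+O(t^2)+\varepsilon'$. Chernoff's bound, with small t of either sign, shows that the part of a narrow band where $|f[\theta]-\mu_r(f)|>\varepsilon$ is G-rare. A finite cover gives (c). □

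**Lemma A.2.** *Let $a\to a_c$ and ε > 0. Typically, for all unit vectors $v_1,\dots,v_4$ simultaneously,*

$$G\big(\max_j|\langle v_j,\theta\rangle|\le\varepsilon\big)\ge e^{-\varepsilon d}.$$

*Proof.* Fix $a'<a_c$, and define Λ′ and G′ using the same $\theta_0$ and W but signal strength a′. By Lemma A.1(b) and (F3), typically $\iint\langle\theta,\theta'\rangle^2dG'dG'\le\varepsilon^4/64$. The Cauchy–Schwarz inequality then gives $\int\langle v,\theta\rangle^2dG'\le\varepsilon^2/8$ for every unit v. So the set in the statement has G′-measure at least 1/2.

By (F1), typically $\Lambda\ge e^{-C|a-a'|d}\Lambda'$. Take a′ close to $a_c$, and apply Lemma A.1(a) to both total masses. □

The next lemma says that near-maximizers of the noise form a small set. It is related to the slice estimates of Eldan (2020).

**Lemma A.3.** *Let $S\subset\mathbb S^{d-1}$ be finite, $J:S\to\mathbb R$ and δ > 0. Let $D_\delta$ be the set on which $H_0-J$ is within δ of its maximum. The following hold uniformly in S and J, with C independent of δ.*

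*(a) For odd k, typically every ε-separated subset of $D_\delta$ has at most $\exp(C\delta d/\varepsilon^2)$ points.*

*(b) With probability tending to one, $\max_{D_\delta}|m(\theta)|\le C\sqrt\delta$.*

*Proof.* Let $H_0'$ be an independent copy of $H_0$, and put $\Phi_t(W)=\mathbb E'\max_S(H_0+tH_0'-J)$. Since $H_0+tH_0'$ has the law of $\sqrt{1+t^2}H_0$, (F1) gives $\mathbb E\Phi_t\le\mathbb E\Phi_0+Ct^2$. Both functions are $d^{-1/2}$-Lipschitz, and

$$\Phi_t\ge\Phi_0-\delta+t\,\mathbb E'\max_{D_\delta}H_0' .$$

Taking $t=\sqrt\delta$, we find that typically $\mathbb E'\max_{D_\delta}H_0'\le C\sqrt\delta$.

The increments of $H_0'$ have variance $2(1-q^k)/d$, where $q=\langle\theta,\theta'\rangle$. For odd k this is at least $\|\theta-\theta'\|^2/(2d)$, so Sudakov's inequality gives (a).

For every k, this variance is at least $\min_\pm\|\theta\pm\theta'\|^2/d$. By (F2), the process |m(θ)| therefore has sub-Gaussian increments in the canonical metric of $H_0'$. It is also independent of $D_\delta$. By the generic chaining tail bound and the majorizing measure theorem (Vershynin, 2018, Sections 8.5–8.6), its oscillation on $D_\delta$ is at most $C(\mathbb E'\max_{D_\delta}H_0'+u/\sqrt d)$ with probability at least $1-2e^{-u^2}$. Together with (F2) at one point of $D_\delta$, this gives (b). □

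**Lemma A.4.** *Let k be odd and $a\to a_c$. Let $\hat\theta$ maximize H − J over a finite set $S\subset\mathbb S^{d-1}$, with S and J deterministic. Call θ ∈ S δ-optimal if its objective is within δ of the maximum. For every ε ∈ (0, 1) there is δ > 0 such that the following events are typical.*

*(a) Every δ-optimal θ has m(θ) ≥ −ε. This part is uniform in S and J.*

*(b) If $m(\hat\theta)\ge\varepsilon$, then every δ-optimal θ with |m(θ)| ≤ δ has $\langle\theta,\hat\theta\rangle\ge-\varepsilon$.*

*Proof.* Let $\theta_*$ maximize $H_0-J$, with value Φ. By (F2), typically $\max(H-J)\ge\Phi-a\varepsilon^k/3$. A point with m(θ) < −ε has objective at most $\Phi-a\varepsilon^k$. This proves (a).

For (b), choose w, then s, then δ sufficiently small. Suppose that the assertion fails with probability $e^{-o(d)}$ along a subsequence. We first intersect the failure event with the following typical events.

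1. We have $\|z\|\le2\sqrt d$ and $|m(\theta_*)|\le\delta$, and the conclusion of Lemma A.3(a) holds for $D_{C'\delta}$, with C′ a large constant.
2. We have $G(|m|\le w)\ge e^{-s^2d}$. This is typical by Lemma A.2.
3. Outside a set of G-measure $e^{-cd}$, every θ with $|m(\theta)|\ge w^2/2$ satisfies $m(\theta)\ge r_1$, and $\langle v,\theta\rangle\ge-\varepsilon r_1/8$ for all δ′-optimal v. This is typical by Lemma A.1(c), part (a) and (F3), with c, δ′ > 0 independent of s and δ.

On $S'=\{\theta\in S:|m(\theta)|\le\delta\}$, the functions H, $H_0$ and $\widetilde H$ differ by O(δ). Let D be the subset of S′ on which $\widetilde H-J$ is within Cδ of its maximum over S′, for a suitable constant C. It depends only on $(\theta_0,\widetilde W)$.

On our event, $D\subset D_{C'\delta}$, because $\theta_*\in S'$. Moreover D contains the point violating (b), so all points of D are O(δ)-optimal, and hence δ′-optimal. Enumerate a maximal ε/2-separated subset of D by a rule depending only on $(\theta_0,\widetilde W)$. By pigeonholing, there are a unit vector $v=v(\theta_0,\widetilde W)$ and a subevent F with

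$$\Pr(F)\ge\exp\{-C''\delta d/\varepsilon^2-o(d)\}$$

on which $m(\hat\theta)\ge\varepsilon$, v is δ′-optimal, and $\langle v,\hat\theta\rangle\le-\varepsilon/2$.

Let F′ be the image of F under $z\mapsto z-s\sqrt d\,(v+\varepsilon\theta_0/4)$. Given $(\theta_0,\widetilde W)$, this is a translation of length at most $2s\sqrt d$. The Cauchy–Schwarz inequality gives $\Pr(F')\ge\Pr(F)^2e^{-4s^2d}$.

The translation adds $-s\,m(\theta)^{k-1}(\langle v,\theta\rangle+\varepsilon m(\theta)/4)$ to H(θ). This increment is:

* at least $s\varepsilon^k/4$ at $\hat\theta$;
* at most $2sw^{k-1}$ in absolute value where |m| ≤ w;
* at most $-s\varepsilon r_1^k/8$ at the nonexceptional points of item 3.

Thus, on F′, the estimator has overlap at least w in absolute value. By items 2 and 3, also $M_w\le e^{-\kappa sd}$ on F′, with $\kappa=a_c\varepsilon r_1^k/16$. Lemma 4.1 now forces $\kappa s\le4s^2+2C''\delta/\varepsilon^2$. This is false for our choice of s and δ. □

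**Lemma A.5.** *Let $a\to a_c$ and u > 0. There is c > 0 such that, uniformly over $b\in[a+u,\infty]$, typically $H(\tilde\theta_n)\ge a_c+c$.*

*Proof.* Let $\Xi=d^{-1}\log\int e^{duH}dG$. It suffices to show that $\liminf\mathbb E\Xi>ua_c$. Indeed, the conditional law of Ξ given $\theta_0$ does not depend on $\theta_0$. Gaussian concentration then gives $\Xi\ge u(a_c+2c)$ typically, for some c > 0. For finite b, Jensen's inequality yields

$$\nu_\beta(H\le a_c+c)\le\frac{e^{d(b-a)(a_c+c)}}{\int e^{d(b-a)H}dG}\le e^{-duc}.$$

For b = ∞, use $\max_EH\ge\Xi/u$.

Fix a small ε > 0, and let $\ell=\lfloor\varepsilon d\rfloor$. For $\omega\in\{0,1\}^\ell$, let $\theta^\omega$ be obtained from $\theta_0$ by swapping coordinates 2j − 1 and 2j whenever $\omega_j=1$. Disintegrate G over the orbits of these swaps. Jensen's inequality and (F3) give

$$\mathbb E\Xi\ge\frac1d\,\mathbb E\log\frac{\sum_\omega e^{d(a+u)H(\theta^\omega)}}{\sum_\omega e^{daH(\theta^\omega)}} .$$

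Put $v_j=2kd(\theta_{0,2j-1}-\theta_{0,2j})^2$, which is bounded. Given $\theta_0$, the Gaussian process $d(H(\theta^\omega)-H(\theta_0))$ has mean $-\frac a2\sum_j\omega_jv_j+O(\varepsilon^2d)$. Its increments have variance $\sum_{\omega_j\ne\omega_j'}v_j+O(\varepsilon^2d)$.

Compare it with $\sum_j\omega_jY_j$, where the $Y_j\sim\mathcal N(-av_j/2,v_j)$ are conditionally independent. By the Sudakov–Fernique interpolation, this changes each expected log-partition function by $O(\varepsilon^2d)$. Since $\mathbb EH(\theta_0)=a$,

$$\mathbb E\Xi\ge ua+\frac1d\sum_{j\le\ell}\mathbb E\log\frac{1+e^{(a+u)Y_j}}{1+e^{aY_j}}-C\varepsilon^2 .$$

Given $v_j>0$, the j-th expectation is strictly convex in u and vanishes at u = 0. Its derivative there is proportional to

$$\int\frac{y\,e^{-y^2/(2v_j)}}{\cosh(ay/2)}\,dy=0,$$

so it is positive for u > 0. It is zero when $v_j=0$. The $v_j$ are identically distributed and converge in law to $2k(X-X')^2$, with X, X′ independent draws from P. This limit is not almost surely zero. Hence

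$$\liminf\mathbb E\Xi\ge ua_c+c(u)\varepsilon-C\varepsilon^2$$

with c(u) > 0 independent of ε. Taking ε small finishes the proof. □
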